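# Optimal Derivative-based Bounds on Sobol' Total Sensitivity Indices and the Cost of Improving Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative based global sensitivity measures (DGSM) bound the total Sobol' indices $S_i^{tot}$ using a number of adjoint runs that does not depend on the dimension $d$. We determine how tight such cheap bounds can be in the worst case. The inputs are independent and uniform, and the model and its first derivatives have bounded kurtosis.

Suppose that each variable acts as a polynomial of degree at most $p$, up to a small fixed relative error $\varepsilon>0$ in its derivative. There is a sharp threshold $\kappa_p$. One weighted DGSM locates each index within any factor above $\kappa_p$ in $O(1)$ runs. Any factor below $\kappa_p$ requires at least of order $d/\log d$ runs, even for adaptive algorithms that receive exact derivatives of all orders. We find $\kappa_1=\kappa_2=1$, $\kappa_3=(24+5\sqrt{21})/17$ and $\kappa_p\sim p^2/2$.

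Without a degree assumption, $o(d/\log d)$ runs cannot, in the worst case, narrow the interval between zero and the classical DGSM upper bound by any fixed fraction. For exactly polynomial models, $O(d^{1-1/(2p)})$ runs give any fixed relative accuracy.

**Keywords:** Global sensitivity analysis; Derivative based global measures; Sobol' sensitivity indices; Adjoint method; Query complexity

## 1 Introduction

Total Sobol' indices are the usual criterion for deciding which inputs of a model may be fixed. Their standard estimators need $N(d+1)$ model evaluations for $d$ inputs and $N$ sampled points. An adjoint code returns a whole gradient for the price of a few evaluations, so averages of derivatives are much cheaper when $d$ is large.

Sobol' and Kucherenko [1] bounded $S_i^{tot}$ by the mean squared derivative (UB1). Kucherenko and Song [2] added a weighted upper bound (UB2), which is exact for models linear in $x_i$, and two lower bounds (LB1, LB2). In adjoint mode they counted $6N$ evaluations for the upper bounds and $N(2d+6)$ for the lower ones.

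Optimal Poincaré constants and other weights were studied in [3, 4, 5]. Stronger lower bounds and estimates were obtained from chaos expansions [6, 7]. These works give particular bounds and their cases of equality. They leave open whether some other use of a few gradients gives a much narrower interval for every model.

We show that weighted DGSM are optimal in this respect. The obstruction is geometric: two curves with the same speed may have different variances. Any such pair can be embedded in a high-dimensional model so that $o(d/\log d)$ runs do not reveal which curve belongs to a typical variable. Convex duality shows that, for a given polynomial degree, this is the only obstruction.

The closest lower bound known to us is due to Bao, De and Kannan [8]. They prove that testing for a highly influential variable of a Boolean function takes of order $d$ function values. As in their proof, we count the coordinates that a set of runs can test. Their setting has no derivatives, and hence no analogue of the cheap DGSM bounds or of the threshold. Turning an extremal example for a relaxation into a matching hardness result follows the pattern of Raghavendra [9] and Vondrák [10] in combinatorial optimization.

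Section 2 fixes the notation and the cost model. The optimal DGSM are derived in Section 3, and the hard models are constructed in Section 4. Section 5 deals with computational costs. The thresholds are evaluated in Section 6, and Section 7 concludes.

## 2 Sobol' indices and DGSM

Let $f\in C^\infty(H^d)$, where $H^d=[0,1]^d$ carries the uniform measure. Denote the mean of $f$ by $f_0$ and its variance by $D>0$. Write $\mathbf x=(x_i,\mathbf z)$ and $\partial_i=\partial/\partial x_i$. With $u_i=f-\int_0^1f\,dx_i$,
$$D_i^{tot}=\int u_i^2\,d\mathbf x,\qquad S_i^{tot}=D_i^{tot}/D .$$

The DGSM with weight $w$ is $\nu_{i,w}=\int w(x_i)(\partial_if)^2d\mathbf x$. The weights $1$ and $\frac12t(1-t)$ give the measures $\nu_i$ and $\varsigma_i$. By [1, 2], $LB1\le S_i^{tot}\le\min(UB1,UB2)$, where
$$LB1=\frac{\left(\int u_i\,\partial_if\,d\mathbf x\right)^2}{\nu_iD},\qquad UB1=\frac{\nu_i}{\pi^2D},\qquad UB2=\frac{\varsigma_i}{D}.$$

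Define
$$R_i(s,t)=\int\partial_if(s,\mathbf z)\,\partial_if(t,\mathbf z)\,d\mathbf z,\qquad \Gamma(s,t)=\min(s,t)-st .$$
Integration by parts gives
$$u_i(s,\mathbf z)=\int_0^1(t-1_{t>s})\,\partial_if(t,\mathbf z)\,dt. \tag{1}$$
This yields the second of the following known formulas (see also [11]):
$$\nu_{i,w}=\int_0^1w(t)R_i(t,t)\,dt,\qquad D_i^{tot}=\iint\Gamma(s,t)R_i(s,t)\,ds\,dt. \tag{2}$$

**Models.** Fix $M\ge6$. Let $\mathcal F_d$ be the set of models with
$$\int(f-f_0)^4d\mathbf x\le MD^2,\qquad\int(\partial_if)^4d\mathbf x\le M\nu_i^2\quad\text{for all } i.$$
These conditions make the relative Monte Carlo errors of $D$ and $\nu_i$ small uniformly in $d$.

Let $\mathcal F_d(p,\varepsilon)$ consist of those $f\in\mathcal F_d$ for which each $\partial_if$ lies within $L_2$ distance $\varepsilon\sqrt{\nu_i}$ of a polynomial in $x_i$ of degree at most $p-1$, with coefficients depending on $\mathbf z$. Whenever a degree $p$ is specified we take $M\ge6p^2$.

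**Algorithms.** A *run* at $\mathbf x\in H^d$ returns $f(\mathbf x)$ and $\nabla f(\mathbf x)$ exactly. In the negative results (Theorems 3–6) a run may also return all partial derivatives of all orders at $\mathbf x$. Algorithms may be randomized and may choose their points adaptively.

An algorithm has *ratio* $\kappa$ on a class if it outputs $L_1,\dots,L_d$ such that
$$P(L_i\le S_i^{tot}\le\kappa L_i)\ge3/4$$
for each model in the class and each $i$.

## 3 Optimal DGSM for uniformly distributed variables

For a curve $\phi:[0,1]\to\mathbb R^q$, let $V(\phi)$ be the sum of the variances of its components. Thus $V(\phi)=\iint\Gamma(s,t)\,\phi'(s)\cdot\phi'(t)\,ds\,dt$. Define
$$\kappa_p=\sup\frac{V(\phi_1)}{V(\phi_0)}, \tag{3}$$
where the supremum is over nonconstant polynomial curves of degree at most $p$, in any dimension, with $|\phi_0'(t)|=|\phi_1'(t)|$ for all $t$.

The orthonormal Legendre polynomials $e_j$ on $[0,1]$ satisfy $-(t(1-t)e_j')'=j(j+1)e_j$. For curves of degree at most $p$ this gives the sharp inequalities
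$$V(\phi)\le\frac12\int_0^1t(1-t)|\phi'|^2dt\le\frac{p(p+1)}2V(\phi). \tag{4}$$
So UB2 is accurate to the factor $p(p+1)/2$, and $1\le\kappa_p\le p(p+1)/2$.

**Theorem 1.** *There is a polynomial weight $w=w_p$, possibly of variable sign, such that every model which is a polynomial of degree at most $p$ in $x_i$ satisfies*
$$\frac{\nu_{i,w}}{\kappa_pD}\le S_i^{tot}\le\frac{\nu_{i,w}}D .$$

*Proof.* Let $e=(e_1,\dots,e_p)^T$. The matrices $\int_0^1w\,e'e'^Tdt$, with $w$ a polynomial, form a linear space $\mathcal W$ of symmetric matrices. It suffices to show that $\mathcal W$ meets the compact convex set $\{I\preceq W\preceq\kappa_pI\}$, and then to integrate over $\mathbf z$.

Suppose it does not. By separation, there is a symmetric $Z\perp\mathcal W$ with $\operatorname{tr}(ZW)>0$ throughout this set. Split $Z=Z_+-Z_-$ into its positive and negative parts. Taking $W$ equal to $\kappa_p$ on the range of $Z_-$ and to $1$ on its orthogonal complement gives $\operatorname{tr}Z_+>\kappa_p\operatorname{tr}Z_-$.

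The condition $Z\perp\mathcal W$ means that $e'^TZe'\equiv0$. Hence the curves $\phi_1=Z_+^{1/2}e$ and $\phi_0=Z_-^{1/2}e$ have equal speeds, and both are nonconstant. Their variances are $\operatorname{tr}Z_+$ and $\operatorname{tr}Z_-$, which contradicts (3). ∎

**Theorem 2.** *For every $\kappa>\kappa_p$ there are $\varepsilon>0$ and $n$, depending only on $p,M,\kappa$, such that $n$ runs at independent uniform points give ratio $\kappa$ on $\mathcal F_d(p,\varepsilon)$ for all $d$.*

*Proof.* By (2), $D_i^{tot}$ and $\nu_{i,w}$ are bounded quadratic forms of $\partial_if\in L_2$. Replacing $\partial_if$ by its projection $g$ on the polynomials of degree at most $p-1$ in $x_i$ changes them by $O(\varepsilon\nu_i)$.

After this replacement Theorem 1 applies. Also, by equivalence of norms on polynomials, the first form is at least $c_p\|g\|_2^2\ge c_p(1-\varepsilon^2)\nu_i$. For $\varepsilon$ below some $\varepsilon_p>0$ we obtain
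$$\nu_i\le C_pD_i^{tot},\qquad(1-C_p\varepsilon)D_i^{tot}\le\nu_{i,w}\le(\kappa_p+C_p\varepsilon)D_i^{tot}. \tag{5}$$

By (5) and the moment conditions, the sample mean $\hat\nu_{i,w}$ and the sample variance $\hat D$ have relative mean square errors $O(1/n)$. Put $L_i=\hat\nu_{i,w}/(\sqrt{\kappa\kappa_p}\,\hat D)$ and apply Chebyshev's inequality, with $\varepsilon$ small and $n$ large. ∎

## 4 Models that few runs cannot distinguish

By (2), a DGSM sees only the diagonal of $R_i$. The next theorem shows that any algorithm with few runs can be limited in the same way.

**Theorem 3.** *Let $\phi_0,\phi_1$ be $C^\infty$ curves on $[0,1]$ with the same speed $a(t)$. Fix $\delta>0$ and an integer $r\ge1$. There are $\lambda\in(0,\delta)$ and $C$ such that, for all large $d$, there is a random pair $(\theta,f)$, with $\theta$ uniform on $\{0,1\}^d$ and $f\in C^\infty(H^d)$, having the following properties.*

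*(a) With probability at least $1-\delta$, the following hold for all $i$ and all multi-indices $|\beta|\le r$:*
$$|D-1|\le\delta,\qquad\Big|\int(f-f_0)^4d\mathbf x-3\Big|\le\delta,\qquad\|\partial^\beta f\|_4\le C,$$
$$\iint\big|\lambda^{-1}R_i(s,t)-\phi_{\theta_i}'(s)\cdot\phi_{\theta_i}'(t)\big|\,ds\,dt\le\delta,$$
$$\int_0^1\big|\lambda^{-1}R_i(t,t)-a^2\big|\,dt\le\delta,\qquad\Big|\lambda^{-2}\!\int(\partial_if)^4d\mathbf x-3\!\int_0^1a^4dt\Big|\le\delta .$$

*(b) Every guess $\hat\theta\in\{0,1\}^d$ computed from $n\ge1$ runs satisfies*
$$\frac1d\sum_{i=1}^dP(\hat\theta_i=\theta_i)\le\frac12+\frac{Cn\log d}d .$$

The proof occupies the rest of this section. The constants $c,C>0$ do not depend on $d$, $n$ or $\theta$.

### 4.1 Locally congruent curves

We first add small oscillating components to the curves, in the spirit of Nash's embedding construction [12].

**Lemma 1.** *For every $\gamma>0$ there are $\eta>0$ and $C^\infty$ curves $\psi_0,\psi_1$ in a real Hilbert space such that, for $s,t\in[0,1]$ and $b=0,1$:*

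1. $|\psi_b'(s)\cdot\psi_b'(t)-\phi_b'(s)\cdot\phi_b'(t)|\le2\gamma$;
2. $|\psi_0(s)-\psi_0(t)|=|\psi_1(s)-\psi_1(t)|$ *whenever* $|s-t|\le\eta$;
3. $|\psi_b(s)-\psi_b(t)|^2\ge\gamma(s-t)^2$.

*Proof.* The symmetric function $\Delta(s,t)=\phi_0'(s)\cdot\phi_0'(t)-\phi_1'(s)\cdot\phi_1'(t)$ vanishes on the diagonal. Hence on $[0,1]^2$ it equals $(s-t)G(s,t)$ for some $G\in C_c^\infty(\mathbb R^2)$. Take $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(u)=u$ on $[-1,1]$, and put
$$\Delta_\eta(s,t)=\eta\,\zeta\Big(\frac{s-t}\eta\Big)G(s,t)=\iint\hat\Delta_\eta(\xi,\xi')\,e^{\mathrm i(\xi s+\xi't)}d\xi\,d\xi' .$$
The measure $\mu=|\hat\Delta_\eta|\,d\xi\,d\xi'$ has moments of all orders. By the convolution formula its mass is at most $\eta\|\hat\zeta\|_1\|\hat G\|_1$. Choose $\eta$ so that this is at most $\gamma$.

Regard complex $L_2(\mu)$ as a real Hilbert space, and consider the smooth curves
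$$g(s)=e^{\mathrm i(\xi s+\arg\hat\Delta_\eta)},\qquad\tilde g(t)=e^{-\mathrm i\xi't}.$$
They satisfy $g(s)\cdot\tilde g(t)=\Delta_\eta(s,t)$. Let $v_1=(g+\tilde g)/2$ and $v_0=(g-\tilde g)/2$. Then $|v_b|^2\le\gamma$, and for $|s-t|\le\eta$
$$v_1(s)\cdot v_1(t)-v_0(s)\cdot v_0(t)=\tfrac12\big(\Delta_\eta(s,t)+\Delta_\eta(t,s)\big)=\Delta(s,t).$$

Define $\psi_b'=(\phi_b',v_b,\sqrt\gamma)$. Properties 1 and 3 are immediate. The product $\psi_b'(s)\cdot\psi_b'(t)$ does not depend on $b$ when $|s-t|\le\eta$. Integrating it over $[s,t]^2$ gives property 2. ∎

### 4.2 A Gaussian model

Given $\theta$, let $F$ be the centred Gaussian field on $H^d$ with covariance
$$K_\theta(\mathbf x,\mathbf y)=\prod_{i=1}^dk_{\theta_i}(x_i,y_i),\qquad k_b(s,t)=\exp\Big(-\frac\lambda2|\psi_b(s)-\psi_b(t)|^2\Big).$$
This kernel is positive semidefinite and $C^\infty$, so $F$ has a $C^\infty$ version. Uniformly on $[0,1]^2$,
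$$\partial_s\partial_tk_b=\lambda\,\psi_b'(s)\cdot\psi_b'(t)+O(\lambda^2).$$
Choosing first $\gamma$ and then $\lambda$ small, we make $\lambda^{-1}\partial_s\partial_tk_b$ as close as we wish to $\phi_b'(s)\cdot\phi_b'(t)$.

Each derivative of $K_\theta$ of fixed order is $K_\theta$ times a factor bounded independently of $d$. Property 3 therefore gives
$$|\partial_{\mathbf x}^\beta\partial_{\mathbf y}^{\beta'}K_\theta(\mathbf x,\mathbf y)|\le Ce^{-c|\mathbf x-\mathbf y|^2},\qquad|\beta|,|\beta'|\le r+1. \tag{6}$$

Consider the following quantities, computed for $F$.

- The integrals $\int F^j$, $j=1,\dots,4$, have means $0,1,0,3$.
- The value $R_i(s,t)$ has mean $\partial_s\partial_tk_{\theta_i}(s,t)$.
- The integrals $\int(\partial^\beta F)^4$, $|\beta|\le r$, have bounded means. The mean of $\int(\partial_iF)^4$ is $3\lambda^2\int_0^1|\psi_{\theta_i}'|^4dt$.

Expand the variance of any of them by the Gaussian pairing formula. Every term contains a pair joining the two points of integration. By (6) each variance is at most
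$$C\Big(\int_0^1\!\!\int_0^1 e^{-c(s-t)^2}ds\,dt\Big)^{d-1},$$
which is exponentially small in $d$. There are only polynomially many conditions in (a). By Markov's inequality, $F$ satisfies all of them, with $\delta/2$ in place of $\delta$, with probability $1-o(1)$.

### 4.3 Reduction of exact runs to noisy observations

An algorithm could extrapolate from exact derivatives of $F$. To prevent this we glue $f$ together from slightly perturbed Taylor polynomials of $F$. Put $h=d^{-4r-4}$ and $\tau=h^{r+1}$.

We use the standard family of $d+1$ diagonally shifted grids. Grid $l\in\{0,\dots,d\}$ consists of half-open cubes with walls $x_i\in h(\mathbb Z+\frac l{d+1})$.

Let $\omega:\mathbb R\to[0,1]$ be smooth and 1-periodic, with $|\omega^{(j)}|\le C_jd^j$. We require it to vanish near $\mathbb Z$ and to equal 1 at distance at least $\frac1{2(d+1)}$ from $\mathbb Z$. Set
$$\omega_l(\mathbf x)=\prod_{i=1}^d\omega\Big(\frac{x_i}h-\frac l{d+1}\Big),\qquad\chi_l=\omega_l\prod_{j<l}(1-\omega_j).$$
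Each coordinate contributes a factor different from 1 for at most one $l$. Hence at every point some $\omega_l$ equals 1, and $\sum_l\chi_l=1$. Moreover $|\partial^\beta\chi_l|\le C(d^2/h)^{|\beta|}$ for $|\beta|\le r$.

For each cube $Q$ meeting $H^d$, fix $\mathbf c_Q\in Q\cap H^d$. With standard normal variables $\xi_{Q,\beta}$, independent of each other and of $(\theta,F)$, put
$$Y_{Q,\beta}=\partial^\beta F(\mathbf c_Q)+\tau\xi_{Q,\beta},\qquad T_Q(\mathbf x)=\sum_{|\beta|\le r}Y_{Q,\beta}\frac{(\mathbf x-\mathbf c_Q)^\beta}{\beta!}.$$
Let $Q_l(\mathbf x)$ be the cube of grid $l$ containing $\mathbf x$. The model is
$$f(\mathbf x)=\sum_{l=0}^d\chi_l(\mathbf x)\,T_{Q_l(\mathbf x)}(\mathbf x).$$
It is $C^\infty$ because $\chi_l$ vanishes near the walls of grid $l$.

For $\mathbf x\in Q\cap H^d$ we have $\|\mathbf x-\mathbf c_Q\|_1\le dh\le1$. Taylor's formula, (6) and Minkowski's inequality give
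$$\big(E|\partial^\beta(T_Q-F)(\mathbf x)|^4\big)^{1/4}\le C(dh)^{r+1-|\beta|},\qquad|\beta|\le r .$$
By the product rule,
$$\big(E|\partial^\beta(f-F)(\mathbf x)|^4\big)^{1/4}\le Cd\max_{0\le j\le r}(d^2/h)^j(dh)^{j+1}\le Cd^{-r-2}.$$
With probability $1-o(1)$, therefore, $\|\partial^\beta(f-F)\|_4\le1/d$ for all of the at most $(d+1)^r$ multi-indices $|\beta|\le r$. By Hölder's inequality, passing from $F$ to $f$ then changes each quantity in (a) by $O(1/d)$. This proves (a).

All derivatives of $f$ at $\mathbf x$ are determined by the variables $Y_{Q_l(\mathbf x),\beta}$. We may therefore let a run read these variables. Part (b) is trivial for $n>d$. For $n\le d$, at most $m=(d+1)^{r+2}$ variables are read in total.

There are $\exp(O(d\log d))$ variables $Y_{Q,\beta}$. Given $\theta$, they are centred Gaussian with bounded variances, so
$$E_\theta\max_{Q,\beta}Y_{Q,\beta}^2\le Cd\log d. \tag{7}$$

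### 4.4 Exposed variables

Condition on the internal randomness of the algorithm. Let $\rho^2=A\log d$, with a large constant $A$ chosen below. Call the index $i$ *exposed* if two of the run points satisfy
$$|\mathbf x-\mathbf y|\le\rho,\qquad|x_i-y_i|\ge\eta/2,$$
where $|\cdot|$ is the Euclidean norm.

Let $\Pi$ be the orthogonal projection on the span of the differences of the run points. For an exposed index, $\Pi_{ii}\ge(x_i-y_i)^2/|\mathbf x-\mathbf y|^2\ge\eta^2/(4\rho^2)$. Since $\operatorname{tr}\Pi\le n$,
$$\#\{\text{exposed indices}\}\le4n\rho^2/\eta^2. \tag{8}$$

Fix $i$, and let $\theta'$ differ from $\theta$ only in position $i$. Stop the algorithm just before any run that would expose $i$. The record of the stopped algorithm consists of the list $\Lambda$ of distinct variables read and the vector $\mathbf v$ of their values.

Which records are possible depends only on the algorithm. The density $p_\theta$ of a possible record is the $N(0,\Sigma_\theta)$ density at $\mathbf v$, where $\Sigma_\theta\succeq\tau^2I$ is the covariance matrix of the fixed list $\Lambda$.

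Take two variables of $\Lambda$, attached to cubes $Q,Q'$ and read at points $\mathbf x,\mathbf y$. Since $i$ is not exposed, one of two cases occurs when $d$ is large.

- If $|x_i-y_i|<\eta/2$, the $i$-th coordinates of $\mathbf c_Q$ and $\mathbf c_{Q'}$ differ by less than $\eta$. By property 2 of Lemma 1, the corresponding entries of $\Sigma_\theta$ and $\Sigma_{\theta'}$ coincide.
- If $|\mathbf x-\mathbf y|>\rho$, then $|\mathbf c_Q-\mathbf c_{Q'}|\ge\rho/2$. By (6), both entries are at most $Cd^{-cA/4}$ in absolute value.

Thus $\|\Sigma_\theta-\Sigma_{\theta'}\|\le Cmd^{-cA/4}$. Differentiating the Gaussian log-density along the segment between the two matrices gives
$$\Big|\log\frac{p_\theta}{p_{\theta'}}\Big|\le Cmd^{-cA/4}\big(m\tau^{-2}+|\mathbf v|^2\tau^{-4}\big).$$
The quantities $m$, $1/\tau$ and, by (7), $E_\theta|\mathbf v|^2$ are bounded by powers of $d$ that do not depend on $A$. Choose $A$ so that the right side has expectation at most $1/d$. The total variation distance between the two laws of the record is then
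$$E_\theta(1-p_{\theta'}/p_\theta)_+\le E_\theta|\log(p_\theta/p_{\theta'})|\le1/d .$$

When $i$ is never exposed, the record determines $\hat\theta$. Consequently
$$P_\theta(\hat\theta_i=\theta_i)+P_{\theta'}(\hat\theta_i=\theta_i')\le1+\frac1d+P_\theta(i\text{ is exposed}).$$
Averaging over $\theta$ and $i$ and using (8) proves (b), and with it Theorem 3. ∎

## 5 Computational costs

On the event (a) of Theorem 3, formulas (2) give
$$S_i^{tot}=\lambda\big(V(\phi_{\theta_i})+O(\delta)\big),\qquad\frac{\nu_{i,w}}D=\lambda\Big(\int_0^1wa^2dt+O(\delta)\Big). \tag{9}$$
The implied constants depend only on the curves and on the bounded weight $w$.

### 5.1 The threshold

**Theorem 4.** *Let $1\le\kappa<\kappa_p$ and $\varepsilon>0$. There is $c>0$ such that, for all large $d$, every algorithm with ratio $\kappa$ on $\mathcal F_d(p,\varepsilon)$ needs at least $cd/\log d$ runs.*

*Proof.* Choose curves in (3) with $V(\phi_1)>\kappa V(\phi_0)$, and apply Theorem 3 with small $\delta$.

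We first check that $f\in\mathcal F_d(p,\varepsilon)$ on the event (a). Since $\sum_{j=0}^{p-1}e_j^2\le p^2$, we have $\max a^2\le p^2\int a^2$. Hence $3\int a^4\le3p^2(\int a^2)^2$, and the moment conditions hold. The squared distance of $\partial_if$ from the polynomials of degree at most $p-1$ in $x_i$ is
$$\nu_i-\sum_{j=0}^{p-1}\iint e_j(s)e_j(t)R_i(s,t)\,ds\,dt=O(\delta\lambda),$$
which is below $\varepsilon^2\nu_i$ for small $\delta$.

By (9) there is a number $\sigma$ such that, on this event, $S_i^{tot}\le\sigma$ if $\theta_i=0$ and $S_i^{tot}>\kappa\sigma$ if $\theta_i=1$. The guess $\hat\theta_i=1_{L_i>\sigma}$ is then correct with probability at least $\frac34(1-\delta)\ge0.7$. Now apply (b). ∎

By Theorem 3(a), the hard models can have their derivatives up to any fixed order bounded in $L_4$ independently of $d$.

### 5.2 The bounds UB1, UB2 and LB1

**Theorem 5.** *Suppose that an algorithm makes $o(d/\log d)$ runs and returns intervals with $P(L_i\le S_i^{tot}\le U_i)\ge1-\alpha$ for each $f\in\mathcal F_d$ and each $i$. Let $UB$ denote either $UB1$ or $UB2$, and let $\epsilon>0$. For all large $d$ there are $f\in\mathcal F_d$ and $i$ such that $0<UB\le\epsilon$ and*
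$$P\big(L_i\le\epsilon\,UB\ \text{ and }\ U_i\ge(1-\epsilon)\,UB\big)\ge1-2\alpha-\epsilon .$$

*Proof.* Take $\phi_1(t)=\cos\pi t$ for UB1 and $\phi_1(t)=t$ for UB2. These are the cases of equality in the two bounds. The plane curve
$$\phi_0=B^{-1}(\cos B\phi_1,\ \sin B\phi_1) \tag{10}$$
has the same speed as $\phi_1$, and $V(\phi_0)\le B^{-2}$. In both cases $3\int a^4\le\frac92(\int a^2)^2$, so $f\in\mathcal F_d$ on the event (a) when $\delta$ is small.

Take $B$ large and $\delta$ small. By (9), on this event $UB=\lambda(V(\phi_1)+O(\delta))\in(0,\epsilon]$ for every $i$. Also, there are fixed numbers $\sigma_0,\sigma_1$ such that on this event
$$S_i^{tot}\le\sigma_0\le\epsilon\,UB\ \text{ if }\theta_i=0,\qquad S_i^{tot}\ge\sigma_1\ge(1-\epsilon)UB\ \text{ if }\theta_i=1 .$$

Put $\mathcal E_0=\{L_i\le\sigma_0\}$ and $\mathcal E_1=\{U_i\ge\sigma_1\}$. Guess $\hat\theta_i=b$ if $\mathcal E_b$ alone occurs, and toss a coin otherwise. The guess is correct with probability at least
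$$P(\mathcal E_{\theta_i})-\tfrac12P(\mathcal E_0\cap\mathcal E_1)\ge1-\alpha-\delta-\tfrac12P(\mathcal E_0\cap\mathcal E_1).$$
By (b), the average of $P(\mathcal E_0\cap\mathcal E_1)$ over $i$ is at least $1-2\alpha-2\delta-o(1)$. Restricting to the event (a) costs at most $\delta$ more. Some fixed $f$ and $i$ attain at least the resulting average. ∎

The factor $d$ in the count $N(2d+6)$ of [2] is also unavoidable, up to a logarithm.

**Theorem 6.** *Approximating $LB1$ for all variables on $\mathcal F_d$ within any fixed factor, each with probability at least $3/4$, needs at least $cd/\log d$ runs for large $d$. Here $c>0$ depends on the factor.*

*Proof.* Take $\phi_1=t^2$ and $\phi_0$ from (10). Here $3\int a^4=\frac{27}5(\int a^2)^2$, so again $f\in\mathcal F_d$ on the event (a).

If $\theta_i=1$, then (1) gives $\int u_i\partial_if=\lambda(\frac16+O(\delta))$, while $\nu_i=\lambda(\frac43+O(\delta))$. Hence $LB1=\lambda(\frac1{48}+O(\delta))$. If $\theta_i=0$, then $LB1\le S_i^{tot}\le\lambda(B^{-2}+O(\delta))$. Take $B$ large and $\delta$ small, and conclude as in Theorem 4. ∎

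### 5.3 Sufficient numbers of runs

The next result shows that Theorem 4 is sharp up to the logarithm, and that it would be false for $\varepsilon=0$.

**Theorem 7.** *Any fixed ratio $\kappa>1$ can be achieved with $O(d)$ runs on $\mathcal F_d(p,\varepsilon)$ for $\varepsilon<\varepsilon_p$, and with $O(d^{1-1/(2p)})$ runs on $\mathcal F_d(p,0)$. The constants depend only on $p,M,\kappa$.*

*Proof.* Let $\mathbf x,\mathbf y$ be independent uniform points. For a set $G$ of indices, let $\mathbf x^G$ take the coordinates in $G$ from $\mathbf y$ and the others from $\mathbf x$. By (2),
$$Z_i^*=\Gamma(x_i,y_i)\,\partial_if(\mathbf x)\,\partial_if(\mathbf x^{\{i\}})$$
has mean $D_i^{tot}$ and variance at most $M\nu_i^2/16$. All the $Z_i^*$ together cost $d+1$ runs. Averaging a bounded number of copies, and using (5) and the sample variance $\hat D$, proves the first claim.

For the second claim, let $g$ be any polynomial of degree at most $p$ in each variable, with $\int g^2=1$ and $\int g^4\le M$. We show that
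$$\sum_{j=1}^dD_j^{tot}(g)\le s:=C_pM^{1/(2p)}d^{1-1/(2p)}. \tag{11}$$

Let $m_j(t)$ be the mean of $g^2$ given $x_j=t$, and put $b_j=\|m_j-1\|_{L_2[0,1]}$. The functions $m_j-1$ are the first order ANOVA terms of $g^2$, so $\sum_jb_j^2\le M$.

Suppose that $T\ge1$ and $b_jT^{2p}\le1$. As $m_j-1$ has degree at most $2p$, we have $m_j\le C_p$ on $[-T,T]$. By scaling, every polynomial $u$ of degree at most $p$ satisfies
$$\max_{[-T,T]}u'^2\le C_pT^{-3}\int_{-T}^Tu^2dt .$$
Integration over the other variables gives $D_j^{tot}(g)\le\int(\partial_jg)^2\le C_pT^{-2}$. Hence $D_j^{tot}(g)\le C_pb_j^{1/p}$, an inequality which is trivial when $b_j>1$. Hölder's inequality now gives (11).

Assign the indices independently and uniformly to $J$ groups, and run the model at $\mathbf x$ and at $\mathbf x^G$ for each group $G$. For $i\in G$, let $Z_i$ be $Z_i^*$ with $\mathbf x^G$ in place of $\mathbf x^{\{i\}}$. If $\nu_i=0$, then $Z_i=0$ is exact. Otherwise apply (11) to $g=\partial_if/\sqrt{\nu_i}$. The total variance of a group is at most the sum of those of its members, so
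$$E\big(\partial_if(\mathbf x^G)-\partial_if(\mathbf x^{\{i\}})\big)^2\le2s\nu_i/J .$$

The mean $\bar Z_i$ of $N$ independent copies therefore satisfies
$$E|\bar Z_i-D_i^{tot}|\le\tfrac14\nu_i\big(\sqrt{M/N}+\sqrt{2s/J}\big).$$
By (5), it suffices to take $N=O(1)$ and $J=O(s)$. The cost is $N(J+1)$ runs. ∎

## 6 Test cases

We now evaluate $\kappa_p$. By (4), $\kappa_1=1$. Below, $y=2t-1$ is uniform on $[-1,1]$. We use weights that are even in $y$, and write $\mu_j=\int_0^1wy^jdt$. For $u=c_1y+c_2y^2+c_3y^3$,
$$V(u)=\frac{c_1^2}3+\frac{2c_1c_3}5+\frac{c_3^2}7+\frac{4c_2^2}{45},$$
$$\int_0^1w\Big(\frac{du}{dt}\Big)^2dt=4\mu_0c_1^2+24\mu_2c_1c_3+36\mu_4c_3^2+16\mu_2c_2^2 .$$

**Example 1. Quadratic models.** For $c_3=0$ the two forms coincide when $\mu_0=1/12$ and $\mu_2=1/180$. The weight $1001\,t^6(1-t)^6$ has these moments. Thus $\kappa_2=1$, and every model that is quadratic in $x_i$, with arbitrary interactions, satisfies
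$$S_i^{tot}=\frac{1001}D\int x_i^6(1-x_i)^6(\partial_if)^2d\mathbf x .$$

**Example 2. Cubic models.** Put $\varrho=\sqrt{21}/5$. The curves
$$\phi_1=\sqrt3\,y+\sqrt7\,y^3,\qquad\phi_0=\big(\sqrt3\,y-\sqrt7\,y^3,\ \sqrt{15\varrho}\;y^2\big)$$
have equal speeds. Their variances are $2(1+\varrho)$ and $2(1-\varrho/3)$. Hence $\kappa_3\ge k:=(1+\varrho)/(1-\varrho/3)$.

Conversely, with $X=c_1/\sqrt3$ and $Y=c_3/\sqrt7$,
$$V(u)=\tfrac{1+\varrho}2(X+Y)^2+\Big[\tfrac{1-\varrho}2(X-Y)^2+\tfrac4{45}c_2^2\Big].$$
Let $w$ be the even quartic polynomial with
$$12\mu_0=252\mu_4=\tfrac12\big(1+\varrho+k(1-\varrho)\big),\qquad\mu_2=k/180 .$$
Then $\int w\,(du/dt)^2dt$ is the same expression with the square bracket multiplied by $k$. Indeed, the squared terms agree by construction, and the coefficient of $XY$ is $24\sqrt{21}\,\mu_2=\frac23\varrho k=1+\varrho-k(1-\varrho)$.

So $V(\phi)\le\int w|\phi'|^2dt\le kV(\phi)$ for all cubic curves. The middle term depends only on the speed, which gives $\kappa_3\le k$. Therefore
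$$\kappa_3=\frac{24+5\sqrt{21}}{17}=2.7595\ldots$$

**Example 3. High degree.** The ratio (3) is unchanged if derivatives are taken in $y$, as we do here. Let $p$ be large, let $\ell=\lceil p^{3/4}\rceil$, and let $T_j$ denote the Chebyshev polynomials. Let $\phi_0'$ have the components $2y^\ell$ and $\sqrt{2/\ell}\,T_j(y)$ for $p-\ell\le j<p$.

We claim that $|\phi_0'|^2\ge1-\ell^{-1/2}$ on the whole real line. If $y^2\ge1-1/\ell$, then $4y^{2\ell}\ge1$. Otherwise $y=\cos\vartheta$ with $\sin\vartheta>\ell^{-1/2}$, and
$$\frac2\ell\sum_jT_j^2=1+\frac1\ell\sum_j\cos2j\vartheta\ge1-\frac1{\ell\sin\vartheta}\ge1-\ell^{-1/2}.$$

A nonnegative polynomial on $\mathbb R$ is a sum of two squares. Hence $|\phi_0'|^2=1-\ell^{-1/2}+P_1^2+P_2^2$, with $P_1,P_2$ of degree at most $p-1$. Put $\phi_1'=\big((1-\ell^{-1/2})^{1/2},P_1,P_2\big)$. Its first component alone gives $V(\phi_1)\ge\frac13-o(1)$.

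The polynomial $T_j$ has the primitive
$$\frac{T_{j+1}}{2(j+1)}-\frac{T_{j-1}}{2(j-1)}=-\frac{\sin\vartheta\,\sin j\vartheta}j+O(j^{-2}),$$
whose mean square is $(1+o(1))/(3j^2)$. Thus $V(\phi_0)\le(2+o(1))/(3p^2)+O(\ell^{-3})$, and $\ell^{-3}=o(p^{-2})$. Together with (4), this gives $\kappa_p\sim p^2/2$.

**Table 1.** Worst-case factor within which $S_i^{tot}$ is located, in the limit of small $\varepsilon>0$.

| Degree $p$ | 1 | 2 | 3 | $p\to\infty$ |
|---|---|---|---|---|
| UB2 | 1 | 3 | 6 | $p(p+1)/2$ |
| Best weighted DGSM, and best algorithm with $o(d/\log d)$ runs | 1 | 1 | 2.7595… | $(1+o(1))\,p^2/2$ |

## 7 Conclusions

For uniform inputs and bounded kurtosis, a single weighted DGSM gives the best worst-case factor that any method with $o(d/\log d)$ adjoint runs can guarantee on approximately polynomial models. The exactness of UB2 for linear models extends, with another weight, to quadratic models and no further. At high degree UB2 is asymptotically optimal. Without a degree assumption, neither end of $[0,UB1]$ or $[0,UB2]$ can be improved by a fixed fraction for all models at this cost.

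These are worst-case statements. The total indices of the hard models sum to order $d$, so the results do not exclude better estimates for models with weak interactions.

Two questions remain open. A factor $\log d$ separates Theorems 4 and 7. For exactly polynomial models we have shown that the cost of passing below $\kappa_p$ is sublinear, but we have no lower bound on it.
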